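# Epistemic confidence limits without sufficient or ancillary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence statement is called epistemic if it has exact coverage and no relevant subsets, so that its level can serve as a betting price after the data are seen. We show that one-sided limits of this kind require no group structure, no scalar sufficient statistic and no ancillary. At every level there is a prior whose posterior quantile is an exact confidence limit with no relevant subsets. This holds at every sample size for independent observations with monotone likelihood ratio, provided the likelihood vanishes at both ends of the parameter space. It also holds at every sufficiently large sample size in uniformly regular one-parameter models, where the limit is asymptotically efficient. In particular, Fisher's one-sided fiducial limits have no relevant subsets under monotone likelihood ratio. Two-sided intervals behave differently. Fisher's equal-tailed interval for the correlation coefficient has a relevant subset at every level and sample size, which contradicts the main theorem of Pawitan, Lee and Lee (2021).

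## 1. Introduction

Suppose the data $Y$ follow a model $p_\theta(y)$ with scalar $\theta$, and $U$ is an upper confidence limit with exact coverage,
$$P_\theta(\theta\le U)=\gamma\quad\text{for all }\theta. \tag{1}$$
Does $\gamma$ still apply once $U$ has been observed? Fisher (1958) required that there be no recognizable subset of outcomes in which the probability is different. Pawitan, Lee and Lee (2021) gave this requirement a Dutch Book interpretation, and called the confidence *epistemic* when it is met. They sought to obtain epistemic confidence from the full likelihood, beyond location families and even without a sufficient statistic. We ask when this can be done.

Each of the two requirements is familiar on its own. Neyman's construction gives exact coverage, but can have strongly biased relevant subsets (Robinson, 1975). A proper prior excludes relevant subsets (Wallace, 1959; Pierce, 1973), but does not usually give exact coverage. The two are known to hold together in location and scale families, under mild conditions (Robinson, 1979b).

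Outside those families the prospects look poor. Lindley (1958) showed that a fiducial distribution based on a sufficient statistic is a posterior only in a transformed location family. Jeffreys' prior gives (1) only approximately (Welch and Peers, 1963; Strasser, 1978). Pawitan, Lee and Lee used a data-dependent implied prior. Their exact coverage needs a scalar sufficient statistic or an ancillary complement, and we shall see that their theorem on relevant subsets is false as stated.

We keep the prior free of the data and let it depend on the level. This idea is due to Müller and Norets (2016), who used a fixed point to obtain coverage on finite parameter spaces. Duanmu, Roy and Smith (2023) extended it to compact spaces, obtaining coverage at least $\gamma$ for perturbed, randomized credible regions. They noted that posterior quantiles fall outside their theorem. Here we need equality in (1) for actual posterior quantiles on a non-compact space. The prior is then improper, so the absence of relevant subsets also needs a proof.

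Our main results are that epistemic limits exist in ordered models at every sample size (Theorem 1), and in uniformly regular models from some finite sample size onward (Theorem 2). The one-sided form of Fisher's claim follows (Corollary 1), while its two-sided form fails (Theorem 3). Section 3 gives examples. The proofs are in the Appendix.

## 2. Main theory

### 2.1 Relevant subsets

The parameter space is an open interval, which we relabel as $\mathbb R$. Fix $\gamma\in(0,1)$. To include discrete data, we allow $U=U(Y,V)$, where $V$ is an independent uniform variable on $(0,1)$. It serves only to choose among tied posterior quantiles, and is not needed in any of our examples.

An event $R$ of positive probability is a *relevant subset* (Buehler, 1959) if, for some $\epsilon>0$, the conditional coverage given $R$ is at least $\gamma+\epsilon$ for all $\theta$, or at most $\gamma-\epsilon$ for all $\theta$.

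Following Robinson (1979a), we give the opponent more freedom. After seeing $(Y,V)$, the opponent buys or sells the bet at price $\gamma$, with a stake $s=s(Y,V)\in[-1,1]$. The expected gain is
$$g_s(\theta)=E_\theta\big[s\,(1\{\theta\le U\}-\gamma)\big].$$
A stake that is not almost surely zero is a *relevant bet* if, for some $\epsilon>0$,
$$g_s(\theta)\ge\epsilon E_\theta|s|\quad\text{for all }\theta. \tag{2}$$
A relevant subset gives a relevant bet $s=\pm1_R$. The margin $\epsilon$ is essential. Even in the $N(\theta,1)$ model, conditioning on $Y>0$ raises the coverage of the usual limit at every $\theta$.

### 2.2 Exact matching priors

A prior is a nonzero, locally finite measure $\pi$ for which $m(y)=\int p_\theta(y)\pi(d\theta)$ is finite almost everywhere. Write
$$A_\theta(y)=\int_{(-\infty,\theta]}p_u(y)\,\pi(du),\qquad B_\theta=m-A_\theta,\qquad G_\theta=A_\theta/m.$$
Thus $\theta\mapsto G_\theta(y)$ is the posterior distribution function. We always assume R1, together with either R2 or R3.

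**R1.** The densities $p_\theta(y)$, relative to a $\sigma$-finite measure $\mu$, are positive and continuous in $\theta$.

**R2 (ordered model).** The sample space has a preorder such that:

- (a) $p_{\theta'}(y)/p_\theta(y)$ is nondecreasing in $y$ whenever $\theta<\theta'$;
- (b) under each $P_\theta$, any two bounded nondecreasing functions of $Y$ have nonnegative covariance;
- (c) $p_\theta(y)\to0$ as $\theta\to\pm\infty$.

Parts (a) and (b) hold for independent real observations that each have monotone likelihood ratio (MLR), under the coordinatewise order. For (b), see Esary, Proschan and Walkup (1967). The observations need not be identically distributed.

**R3 (uniformly regular model).** $Y=(Y_1,\ldots,Y_n)$ is an iid sample from $f_\theta$, parametrized to have unit Fisher information, and:

- (a) $\theta\mapsto\sqrt{f_\theta}$ has a uniformly continuous derivative $\frac12\ell_\theta\sqrt{f_\theta}$ in $L^2$, with $E_\theta\ell_\theta^2=1$;
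- (b) $\sup_\theta E_\theta[\ell_\theta^2\,1\{|\ell_\theta|>K\}]\to0$ as $K\to\infty$;
- (c) $\int\sqrt{f_\theta f_{\theta'}}\le\{1+(\theta-\theta')^2\}^{-\kappa}$ for some $\kappa>0$ and all $\theta,\theta'$.

These are smoothness and identifiability conditions of the type used by Ibragimov and Has'minskii (1981). They involve no ordering of the data.

**Theorem 1.** *Under R1 and R2, for every $\gamma\in(0,1)$ there are a prior $\pi$ and a real-valued limit $U$ such that:*

1. *$P_\theta(\theta\le U)=\gamma$ for every $\theta$;*
2. *the posterior probability of $(-\infty,U]$ is exactly $\gamma$, that is, $G_U(Y)=\gamma$ almost surely;*
3. *$U$ has no relevant bets, and hence no relevant subsets;*
4. *$\pi$ gives infinite mass to every half-line, and $\sup_\theta\int\min(A_\theta,B_\theta)\,d\mu<\infty$.*

If $G_\theta(Y)\ne\gamma$ almost surely for each fixed $\theta$, then conclusion 2 determines $U$ from $Y$, so $U$ is not randomized.

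**Theorem 2.** *Under R1 and R3, for every $\gamma\in(0,1)$ there is $n_0$ such that all the conclusions of Theorem 1 hold for every $n\ge n_0$. The limits $U_n$ can be chosen so that, under each $P_\theta$,*
$$\sqrt n\,(U_n-\theta)\to N(z_\gamma,1)\ \text{ in distribution},\qquad z_\gamma=\Phi^{-1}(\gamma), \tag{3}$$
*and so that, for a constant $C$ free of $n$, every stake satisfies*
$$\inf_{u<\theta\le v}g_s(\theta)\le\frac{C}{\sqrt n\,(v-u)}\quad\text{for all }u<v. \tag{4}$$

By (3), exactness costs nothing to first order. For $\gamma=1/2$, the posterior median is exactly median unbiased and attains the information bound (cf. Pfanzagl, 1970). By (4), the protection against betting does not come only from remote parameter values.

The idea behind both theorems is as follows. Consider testing $(-\infty,\theta]$ against $(\theta,\infty)$, with error losses $1-\gamma$ and $\gamma$. The Bayes risk is
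$$\int\min\{(1-\gamma)A_\theta,\ \gamma B_\theta\}\,d\mu .$$
Formally, its derivative with respect to $\pi(d\theta)$ is the coverage error of the posterior quantile. So a matching prior makes this test equally hard at every threshold. Constant risk keeps the prior under control as the parameter range grows. It also bounds the opponent's total gain against a prior of infinite mass, which rules out (2).

### 2.3 Confidence distribution

For a scalar sufficient statistic $T$, Fisher's (1930) fiducial distribution, or confidence distribution, is $C_m(\theta;t)=P_\theta(T\ge t)$. Its upper limit at level $\gamma$ is $U^*(t)=\sup\{\theta:C_m(\theta;t)<\gamma\}$.

**Corollary 1.** *Let $T$ be sufficient, with a Lebesgue density on an open interval that satisfies R1 and has MLR. Suppose $C_m(\theta;t)$ runs from 0 to 1 in $\theta$ for each $t$. Then, for every $\gamma$, Fisher's limit $U^*$ is an exact posterior $\gamma$-quantile under some prior $\pi_\gamma$, and it has no relevant bets.*

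This is consistent with Lindley's theorem, which concerns one prior for all levels. When $\pi_\gamma$ varies with $\gamma$, however, the two ends of an interval are protected by different priors. The interval itself may then be unprotected, and this happens in the example with which Fisher introduced the fiducial argument.

**Theorem 3.** *Let $r$ be the sample correlation of $N\ge3$ bivariate normal pairs with correlation $\rho$, and let*
$$\mathrm{CI}(r)=\{\rho:(1-\gamma)/2<C_m(\rho;r)<(1+\gamma)/2\}.$$
*For every $N$ and $\gamma$ there are a set $R\subset(-1,1)$ and $\epsilon>0$ such that*
$$P_\rho\{\rho\in\mathrm{CI}(r)\mid r\in R\}\ge\gamma+\epsilon\quad\text{for all }\rho\in(-1,1).$$

With $r$ as the data, this model meets the hypotheses of Theorem 1 and Corollary 1 of Pawitan, Lee and Lee (2021); see Appendix A6. The gap in their proof is the lemma asserting that one cell in a partition of a relevant subset is itself relevant. Some cell inherits the bias at each $\theta$, but that cell can change with $\theta$.

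## 3. Examples

### 3.1 Exponential family

**Example 1.** The gamma model with mean one and unknown shape, and the $N(\theta,\theta)$ model, are Examples 5 and 6 of Pawitan, Lee and Lee (2021). Their sufficient statistics, $\sum(\log y_i-y_i)$ and $\sum y_i^2$, have MLR. Each concentrates at the corresponding end of its range as $\theta\to0$ or $\theta\to\infty$. By Corollary 1, the exact one-sided limits are epistemic for every $n$. No condition on the implied prior is needed. $\Box$

### 3.2 Combining independent studies

**Example 2.** Independent studies of different sizes report sample correlations for a common $\rho$, or $t$-statistics for a common standardized effect. Each statistic has strict MLR (Lehmann and Romano, 2005, Chapter 6) and a proper confidence distribution. The latter gives R2(c), as in Appendix A5. Theorem 1 therefore provides an epistemic limit based on the product of the likelihoods.

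With the other observations fixed, $G_\theta(y)$ is strictly decreasing in $y_1$. Hence $G_\theta(Y)\neq\gamma$ almost surely, and the limit is not randomized. $\Box$

### 3.3 Curved exponential family

**Example 3.** Let $(X_1,X_2)$ be bivariate normal with zero means, unit variances and unknown correlation $\rho$. Each coordinate is ancillary but the pair is not, so this is a standard difficult case for conditional inference (Basu, 1964).

The variables $W_{1,2}=(X_1\pm X_2)/\sqrt2$ are independent, with variances $e^{2a_1}=1+\rho$ and $e^{2a_2}=1-\rho$. Define $\theta\in\mathbb R$, increasing in $\rho$, by $d\theta^2=2(da_1^2+da_2^2)$. The derivatives $\dot a_i$ are continuous and have limits at $\pm\infty$, and
$$\ell_\theta=\textstyle\sum_i\dot a_i\,(W_i^2e^{-2a_i}-1).$$
This gives R3(b). It also gives R3(a), because rescaling acts on $L^2$ as a strongly continuous unitary group. Both $a_i$ are monotone, so increments satisfy $(\Delta\theta)^2\le4\sum_i(\Delta a_i)^2$. Thus
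$$\int\sqrt{f_\theta f_{\theta'}}=\prod_i(\cosh\Delta a_i)^{-1/2}\le\{1+(\Delta\theta)^2/8\}^{-1/2}\le\{1+(\Delta\theta)^2\}^{-1/16},$$
and Theorem 2 applies.

As a difference of Laplace transforms, $A_\theta-\gamma m$ is analytic in the two sums of squares. If it vanished identically, then $\int\min(A_\theta,B_\theta)\,d\mu=\min(\gamma,1-\gamma)\,\pi(\mathbb R)=\infty$, contrary to conclusion 4. So its zero set is null, and again the limit is not randomized. $\Box$

## 4. Discussion

For a one-sided statement at a given level, the full likelihood does deliver epistemic confidence in a wide range of one-parameter models. No reduction by sufficiency and no choice among ancillaries is involved.

Some condition at the ends of the parameter space is necessary. For $N(\theta,1)$ restricted to $\theta>0$, (1) forces $P_0(U\le0)=1-\gamma$, and coverage is zero on that event (cf. Cousins, 2011).

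The posterior representation in Corollary 1 is related to work on monotone procedures as Bayes rules or their limits (Karlin and Rubin, 1956; Sacks, 1963), and on priors with a prescribed posterior median (Barnes, Dytso and Poor, 2025). There the procedure is given in advance. In Theorems 1 and 2, the procedure and the prior must be found together.

Our proofs establish existence. They give no algorithm for $\pi_\gamma$ and no explicit $n_0$. We have not shown that $\pi_\gamma$ is unique or, without a scalar sufficient statistic, that the limits can be made nested in $\gamma$. Nuisance parameters are not covered.

## References

Barnes, L.P., Dytso, A. and Poor, H.V. (2025). Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss. arXiv:2505.21102.

Basu, D. (1964). Recovery of ancillary information. *Sankhyā A*, **26**, 3–16.

Buehler, R.J. (1959). Some validity criteria for statistical inferences. *Ann. Math. Statist.*, **30**, 845–863.

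Cousins, R.D. (2011). Negatively biased relevant subsets induced by the most-powerful one-sided upper confidence limits for a bounded physical parameter. arXiv:1109.2023.

Duanmu, H., Roy, D.M. and Smith, A. (2023). Existence of matching priors on compact spaces. *Biometrika*, **110**, 763–776.

Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

Fisher, R.A. (1930). Inverse probability. *Proc. Cambridge Philos. Soc.*, **26**, 528–535.

Fisher, R.A. (1958). The nature of probability. *Centennial Review*, **2**, 261–274.

Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.*, **3**, 170–174.

Hotelling, H. (1953). New light on the correlation coefficient and its transforms. *J. R. Statist. Soc. B*, **15**, 193–232.

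Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.*, **27**, 272–299.

Lehmann, E.L. and Romano, J.P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Lindley, D.V. (1958). Fiducial distributions and Bayes' theorem. *J. R. Statist. Soc. B*, **20**, 102–107.

Müller, U.K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.*, **111**, 1233–1241.

Pawitan, Y., Lee, H. and Lee, Y. (2021). Epistemic confidence, the Dutch Book and relevant subsets. arXiv:2104.14712.

Pfanzagl, J. (1970). On the asymptotic efficiency of median unbiased estimates. *Ann. Math. Statist.*, **41**, 1500–1509.

Pierce, D.A. (1973). On some difficulties in a frequency theory of inference. *Ann. Statist.*, **1**, 241–250.

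Robinson, G.K. (1975). Some counterexamples to the theory of confidence intervals. *Biometrika*, **62**, 155–161.

Robinson, G.K. (1979a). Conditional properties of statistical procedures. *Ann. Statist.*, **7**, 742–755.

Robinson, G.K. (1979b). Conditional properties of statistical procedures for location and scale parameters. *Ann. Statist.*, **7**, 756–771.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.*, **34**, 751–768.

Strasser, H. (1978). Admissible representation of asymptotically optimal estimates. *Ann. Statist.*, **6**, 867–881.

Taraldsen, G. (2023). The confidence density for correlation. *Sankhyā A*, **85**, 600–616.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wallace, D.L. (1959). Conditional confidence level properties. *Ann. Math. Statist.*, **30**, 864–876.

Welch, B.L. and Peers, H.W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. R. Statist. Soc. B*, **25**, 318–329.

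## Appendix

Put $c=\gamma(1-\gamma)/2$. Under R3, assume $n\ge n_1:=\lceil4/\kappa\rceil$. In A1–A4, constants may depend on $\gamma$ and $\kappa$, but not on $n$ or on the quantities $M$ and $\eta$ introduced below.

Let $H(\theta,\theta')=\int\sqrt{p_\theta p_{\theta'}}\,d\mu$. The total variation distance satisfies
$$\|P_\theta-P_{\theta'}\|:=\tfrac12\int|p_\theta-p_{\theta'}|\,d\mu\le\{1-H(\theta,\theta')^2\}^{1/2}.$$
By R1 and Scheffé's lemma, $P_\theta$ is continuous in this distance. All the $P_\theta$ have the same null sets.

### A1. Separation of distant parameters

For measures $\lambda,\lambda'$ on $\mathbb R$, put $m_\lambda=\int p_\theta\,\lambda(d\theta)$ and define the overlap
$$\Omega(\lambda,\lambda')=\int\min(m_\lambda,m_{\lambda'})\,d\mu.$$
It is monotone and countably subadditive in each argument, and is at most the total mass of either measure.

**Lemma 1.** *Under R2 or R3, $\mathbb R$ can be partitioned into bounded cells $I_j=(t_j,t_{j+1}]$, $j\in\mathbb Z$, such that:*

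*(a) $\|P_\theta-P_{\theta'}\|\le\gamma/2$ for $\theta,\theta'$ in the same cell;*

*(b) $\Omega(\lambda,\lambda')\le C(1+|j-k|)^{-4}$ for probability measures $\lambda$ on $I_j$ and $\lambda'$ on $I_k$.*

*Under R3 we can take $t_j=j\gamma/\sqrt n$.*

**Proof.** In (b) we may assume $d:=k-j-1\ge1$.

Suppose R2 holds. Applying R2(b) to likelihood ratios, after truncation, gives two facts. First, $E_\theta\varphi$ is nondecreasing in $\theta$ for every bounded nondecreasing $\varphi$. Second, for $\theta<\theta'<\theta''$,
$$H(\theta,\theta'')=E_{\theta'}\Big[\sqrt{p_\theta/p_{\theta'}}\,\sqrt{p_{\theta''}/p_{\theta'}}\Big]\le H(\theta,\theta')H(\theta',\theta''), \tag{5}$$
since one factor is nonincreasing and the other nondecreasing.

We have $H^2\le2\int\min(p_\theta,p_{\theta'})\,d\mu$, so R2(c) gives $H(\theta,\theta')\to0$ as $\theta'\to\pm\infty$. Starting from $t_0=0$, we can therefore choose the $t_j$ with $H(t_j,t_{j+1})=q:=(1-\gamma^2/4)^{1/2}$. By continuity they have no finite accumulation point. By (5), $H\ge q$ within a cell, which proves (a). The event $D=\{p_{t_k}>p_{t_{j+1}}\}$ has a nondecreasing indicator, so
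$$\Omega(\lambda,\lambda')\le P_{t_{j+1}}(D)+P_{t_k}(D^c)\le H(t_{j+1},t_k)\le q^{d}.$$

Now suppose R3 holds. By R3(a), $\int\sqrt{f_\theta f_{\theta'}}\ge1-(\theta-\theta')^2/8$. Hence
$$\|P_\theta-P_{\theta'}\|\le\sqrt n\,|\theta-\theta'|/2, \tag{6}$$
which proves (a). Since $(1+x/n)^n$ increases with $n$, for $\theta\in I_j$ and $\theta'\in I_k$ we have
$$H(\theta,\theta')\le(1+d^2\gamma^2/n)^{-\kappa n}\le q_d:=(1+d^2\gamma^2/n_1)^{-4}.$$
Divide each of the two cells into $L=\lceil q_d^{-1/2}\rceil$ equal pieces, and move the mass of each piece to one of its points. By (6), each mixture changes by at most $1/L$ in $L^1(\mu)$. If $w_i$ and $w'_l$ are the resulting weights, then
$$\Omega(\lambda,\lambda')\le2/L+q_d\sum_{i,l}\sqrt{w_iw'_l}\le2/L+Lq_d\le4\sqrt{q_d}.\qquad\Box$$

Call a measure *tame* if it gives mass at most $4c^{-3}$ to each cell. Summing Lemma 1(b) over pairs of cells shows that, for tame measures carried by $(-\infty,t_{i+1}]$ and $(t_{i+K},\infty)$, with $K\ge0$,
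$$\Omega(\lambda,\lambda')\le C_1(1+K)^{-2}. \tag{7}$$

### A2. A prior with constant testing risk

Fix $M\ge1$ and $0<\eta\le c$. Under R3, also require $\eta\le1/n$. Let $\psi$ equal 1 on $[0,\gamma-\eta]$ and 0 on $[\gamma+\eta,1]$, and be linear in between. For a prior $\pi$ on $[-M,M]$, define
$$\varphi_\theta=\psi(G_\theta),\qquad F_\pi(\theta)=\int_{-M}^\theta(E_u\varphi_u-\gamma)\,du.$$
Here $\varphi_\theta$ is a smoothed indicator that the posterior quantile exceeds $\theta$. Neither quantity changes when $\pi$ is multiplied by a constant.

**Lemma 2.** *There is a finite prior $\pi$ on $[-M,M]$, with support $S$, such that:*

*(a) $\pm M\in S$, every point of $S$ minimizes $F_\pi$ on $[-M,M]$, and $E_\theta\varphi_\theta=\gamma$ on $S\cap(-M,M)$;*

*(b) $\pi(I_j)\le2c^{-3}$ for every $j$;*

*(c) for a constant $K_0$ and every $\theta\in I_i\cap(-M,M)$, both $(t_{i-K_0},\theta]$ and $(\theta,t_{i+K_0}]$ have mass at least $1/2$.*

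**Proof.** *Fixed point.* Suppose probability measures $\pi_k$ on $[-M,M]$ converge weakly to $\pi$. Their posterior distribution functions converge, for every $y$, at each point that is not an atom of $\pi$. Hence $F_{\pi_k}\to F_\pi$ uniformly.

Map $\pi$ to the set of probability measures carried by the minimizers of $F_\pi$. This map has nonempty convex values and a closed graph, on a compact convex subset of a locally convex space. Such a map has a fixed point (Glicksberg, 1952), which we call $\pi$.

The right and left derivatives of $F_\pi$ are $E_\theta\varphi_\theta-\gamma$ and $E_\theta\varphi_{\theta-}-\gamma$. Therefore
$$E_\theta\varphi_\theta\ge\gamma\ \text{ on }S\setminus\{M\},\qquad E_\theta\varphi_{\theta-}\le\gamma\ \text{ on }S\setminus\{-M\}. \tag{8}$$
Since $\varphi_\theta\le\varphi_{\theta-}$, both are equalities on $S\cap(-M,M)$. At $\max S$ we have $\varphi_\theta=0$, and at $\min S$ we have $\varphi_{\theta-}=1$. So (8) forces these points to be $M$ and $-M$. This proves (a).

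*Constant risk.* The function $\Psi(x)=\int_0^x(\psi-\gamma)$ is concave and 1-Lipschitz, with $\Psi(0)=\Psi(1)=0$ and $\Psi(\gamma/2)=c$. Thus
$$c\min(x,1-x)\le\Psi(x)\le\min(x,1-x). \tag{9}$$
Put $J(\theta)=\int m\,\Psi(G_\theta)\,d\mu$. For $-M\le u<v<M$, concavity and Fubini's theorem give
$$\int_{(u,v]}(E_\theta\varphi_v-\gamma)\,\pi(d\theta)\le J(v)-J(u)\le\int_{(u,v]}(E_\theta\varphi_u-\gamma)\,\pi(d\theta).$$
Apply this to each piece of a partition of $(u,v]$, add, and let the mesh tend to zero. The two integrands converge boundedly to $E_\theta\varphi_\theta-\gamma$ and $E_\theta\varphi_{\theta-}-\gamma$, which vanish on $S\cap(u,v]$. So $J$ is constant on $[-M,M)$. It is positive because $0<G_0<1$. Rescale $\pi$ so that $J=1$.

*Upper bound.* If $\psi(x)>0$ then $1-x\ge c$, and if $\psi(x)<1$ then $x\ge c$. By (9), both $x\psi(x)$ and $(1-x)\{1-\psi(x)\}$ are at most $c^{-2}\Psi(x)$. Hence, for $-M\le\theta<M$,
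$$\int A_\theta\varphi_\theta\,d\mu\le c^{-2},\qquad\int B_\theta(1-\varphi_\theta)\,d\mu\le c^{-2}. \tag{10}$$
Take $\theta\in S\cap I_j$ with $\theta<M$. By (8) and Lemma 1(a), $E_u\varphi_\theta\ge\gamma/2\ge c$ for all $u\in I_j$. The first bound in (10) gives $\pi(I_j\cap(-\infty,\theta])\le c^{-3}$. Taking the supremum over such $\theta$ gives $\pi(I_j\setminus\{M\})\le c^{-3}$. Letting $\theta\uparrow M$ in the second bound and using (8) gives $(1-\gamma)\pi(\{M\})\le c^{-2}$. This proves (b).

*Lower bound.* By (9), subadditivity and (7),
$$1=J(\theta)\le\Omega(\pi|_{(-\infty,\theta]},\pi|_{(\theta,\infty)})\le\pi((t_{i-K},\theta])+C_1(1+K)^{-2}.$$
The same holds with $(\theta,t_{i+K}]$ on the right. Choose $K_0\ge1$ so that the last term is at most $1/2$. $\Box$

### A3. Coverage outside the support

Lemma 2 gives exact smoothed coverage on $S$. It remains to deal with gaps in $S$. Under R3, write $Z_n(\theta)=n^{-1/2}\sum_i\ell_\theta(Y_i)$.

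**Lemma 3.** *Assume R3. Along a sequence $n\to\infty$, take any $M_n,\eta_n$ as in A2 and priors $\pi_n$ as in Lemma 2. Suppose $\theta_n\in(-M_n,M_n)$ satisfies $E_{\theta_n}\varphi_{\theta_n}=\gamma$. Then, with $Z_n=Z_n(\theta_n)$,*
$$E_{\theta_n}\big|\varphi_{\theta_n}-1\{Z_n>-z_\gamma\}\big|\to0,\qquad E_{\theta_n}[Z_n\varphi_{\theta_n}]\to\Phi'(z_\gamma)>0.$$

**Proof.** We work under $P_{\theta_n}$, and may pass to subsequences. By R3(b) and Lindeberg's theorem, $Z_n\to N(0,1)$ in distribution.

Put $\Lambda_n(h)=p_{\theta_n+h/\sqrt n}/p_{\theta_n}$. We first repeat the usual likelihood expansion (van der Vaart, 1998, Chapter 7) at the moving point $\theta_n$. For fixed $h$, let $\xi_i=\{f_{\theta_n+h/\sqrt n}(Y_i)/f_{\theta_n}(Y_i)\}^{1/2}-1$. Then $2E\xi_i=-E\xi_i^2$, and R3(a) gives $nE\{\xi_i-h\ell_{\theta_n}(Y_i)/(2\sqrt n)\}^2\to0$. With R3(b), this yields
$$\textstyle\sum\xi_i=hZ_n/2-h^2/8+o_P(1),\qquad\sum\xi_i^2=h^2/4+o_P(1),\qquad\max|\xi_i|=o_P(1).$$
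Expanding $2\sum\log(1+\xi_i)$ gives
$$\log\Lambda_n(h)=hZ_n-h^2/2+o_P(1). \tag{11}$$

Let $\lambda_n^-$ and $\lambda_n^+$ be the parts of $\pi_n$ on $\theta\le\theta_n$ and $\theta>\theta_n$, in the coordinate $h=\sqrt n(\theta-\theta_n)$. The cells have length $\gamma$ in this coordinate. By Lemma 2(b), along a subsequence they converge vaguely to measures $\lambda^-$ on $(-\infty,0]$ and $\lambda^+$ on $[0,\infty)$, with uniformly bounded mass on unit intervals.

By Lemma 2(c) at $\theta_n$, both limits are nonzero. One of the points $\theta_n\pm n^{-1/2}$ lies in $(-M_n,M_n)$. Lemma 2(c) at that point shows that $\lambda^-+\lambda^+$ is not concentrated at zero. Therefore the functions
$$\alpha^\pm(z)=\int e^{hz-h^2/2}\,\lambda^\pm(dh)$$
are positive and continuous, and $\Gamma=\alpha^-/(\alpha^-+\alpha^+)$ is strictly decreasing.

We claim that
$$\int\Lambda_n\,d\lambda_n^\pm=\alpha^\pm(Z_n)+o_P(1). \tag{12}$$
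By (6), $E|\Lambda_n(h)-\Lambda_n(h')|\le|h-h'|$. So on a bounded range the integrals are approximated in $L^1$, uniformly in $n$, by finite sums over a fine partition whose endpoints are not atoms of $\lambda^\pm$. Vague convergence and (11) apply to these sums. For the remaining range,
$$E\min\Big(1,\int_{|h|>K}\Lambda_n\,d\lambda_n^\pm\Big)$$
is the overlap between a unit mass at $\theta_n$ and a distant tame measure. By (7), it tends to zero as $K\to\infty$, uniformly in $n$. The corresponding tails of $\alpha^\pm(z)$ vanish uniformly for bounded $z$. This proves (12).

It follows that $G_{\theta_n}=\Gamma(Z_n)+o_P(1)$. Since $\eta_n\to0$ and $\Gamma$ equals $\gamma$ at no more than one point,
$$\varphi_{\theta_n}=1\{Z_n>z^*\}+o_P(1)$$
for some $z^*\in[-\infty,\infty]$. The condition $E\varphi_{\theta_n}=\gamma$ forces $z^*=-z_\gamma$, which gives the first limit. The second follows because $EZ_n^2=1$. $\Box$

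**Lemma 4.** *Under R2, or under R3 with $n\ge n_0$, the priors of Lemma 2 satisfy $E_\theta\varphi_\theta=\gamma$ for all $\theta\in(-M,M)$. Here $n_0$ depends only on the model and $\gamma$.*

**Proof.** Let $(u,v)$ be a component of $[-M,M]\setminus S$. On it $\varphi_\theta=\varphi_u$, so $F_\pi'(\theta)=E_\theta\varphi_u-\gamma$. Both $u$ and $v$ minimize $F_\pi$.

Under R2, $A_u/p_u$ is nonincreasing in $y$ and $B_u/p_u$ is nondecreasing. Thus $\varphi_u$ is nondecreasing in $y$, and $E_\theta\varphi_u$ is nondecreasing in $\theta$. So $F_\pi$ is convex on $[u,v]$ and minimal at both ends. It is therefore constant there, as required.

Under R3, $F_\pi$ attains its maximum over $[u,v]$ at some interior point $\theta$. Differentiating by means of R3(a), we have at that point
$$E_\theta\varphi_\theta=\gamma,\qquad 0\ge F_\pi''(\theta)=\sqrt n\,E_\theta[Z_n(\theta)\varphi_\theta].$$
If gaps occurred for arbitrarily large $n$, this would contradict Lemma 3. Hence $S=[-M,M]$ for all large $n$, whatever the values of $M$ and $\eta$. $\Box$

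### A4. Proof of Theorems 1 and 2

Fix the model, with $n\ge n_0$ under R3. Let $M\to\infty$ and $\eta_M\to0$, and write $\pi_M,G^M_\theta,\varphi^M_\theta$ for the objects of Lemma 2.

**The prior.** By Lemma 2(b), a subsequence of $\pi_M$ converges vaguely to a measure $\pi$. It is tame, since $I_j\subset(t_j,t_{j+2})$. By Lemma 2(c), every closed block of $K_0+1$ consecutive cells has mass at least $1/2$. Together with (7), this proves conclusion 4, with
$$\int\min(A_\theta,B_\theta)\,d\mu\le C_1. \tag{13}$$
Also by (7),
$$E_0\min\Big(1,\int_{|u|>K}\frac{p_u}{p_0}\,\lambda(du)\Big)\to0\quad\text{as }K\to\infty,$$
uniformly over tame $\lambda$. Taking $\lambda=\pi$ shows that $0<m<\infty$ almost everywhere. Combining the same bound with vague convergence on bounded ranges gives $G_\theta^M\to G_\theta$ in $P_0$-probability whenever $\pi(\{\theta\})=0$.

**The limit and its coverage.** Let $Q$ be a countable dense set containing no atom of $\pi$. Along a further subsequence, for each $\theta\in Q$, $\varphi^M_\theta$ converges weakly in $L^2(P_0)$ to a limit, now denoted $\varphi_\theta$. The functions are uniformly bounded, so they also converge against every $P_0$-integrable function. By Lemma 4, $E_\theta\varphi_\theta=\gamma$. Outside one null set, $\varphi_\theta$ is nonincreasing in $\theta\in Q$ and
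$$1\{G_\theta<\gamma\}\le\varphi_\theta\le1\{G_\theta\le\gamma\}.$$
Define $U=\sup\{\theta\in Q:\varphi_\theta(Y)>V\}$. Almost surely, $U$ is finite and
$$G_{U-}\le\gamma\le G_U. \tag{14}$$
For $u<\theta<v$ with $u,v\in Q$,
$$E_\theta\varphi_v\le P_\theta(U>\theta)\le P_\theta(U\ge\theta)\le E_\theta\varphi_u.$$
The outer terms differ from $\gamma$ by at most $\|P_\theta-P_v\|$ and $\|P_\theta-P_u\|$. Letting $u,v\to\theta$ gives
$$P_\theta(U>\theta)=P_\theta(U\ge\theta)=\gamma\quad\text{for all }\theta. \tag{15}$$
This proves conclusion 1. It also shows that $U$ almost surely avoids the countably many atoms of $\pi$. So (14) gives conclusion 2.

**No relevant bets.** Let $\Psi_0(x)=\min(x,\gamma)-\gamma x$, so that $0\le\Psi_0(x)\le\min(x,1-x)$. Let $\tilde\mu$ be the product of $\mu$ and the law of $V$. By conclusion 2, the posterior probability of $(-\infty,\min(v,U)]$ is $\min(G_v,\gamma)$. Fubini's theorem and (13) now give, for every stake $s$,
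$$\int_{(u,v]}g_s\,d\pi=\int s\,m\,\{\Psi_0(G_v)-\Psi_0(G_u)\}\,d\tilde\mu\le2C_1. \tag{16}$$
Suppose (2) holds. Letting $u\to-\infty$ and $v\to\infty$ gives
$$\epsilon\int|s|\,m\,d\tilde\mu=\epsilon\int E_\theta|s|\,\pi(d\theta)\le\int g_s\,d\pi\le2C_1.$$
So $|s|m$ is integrable, and dominated convergence applies to the middle term of (16). Since $G_u\to0$ and $G_v\to1$, that term tends to zero. Thus $\int g_s\,d\pi=0$, and the last display forces $s=0$ almost surely. This proves conclusion 3, and completes Theorem 1.

**The bound (4).** Under R3, the block lower bound gives $\pi((u,v])\ge c_1\sqrt n(v-u)$ once $\sqrt n(v-u)\ge c_2$, for positive constants $c_1,c_2$. In that case (4) follows from (16). For shorter intervals it follows from $g_s\le1$.

**The limit (3).** Lemma 3 holds along arbitrary sequences, and Lemma 4 supplies its hypothesis. So there are $\delta_n\to0$ with
$$E_\theta\big|\varphi^M_\theta-1\{Z_n(\theta)>-z_\gamma\}\big|\le\delta_n\quad\text{for all $M$ and }|\theta|<M.$$
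The left side is affine in $\varphi_\theta^M$, so the bound passes to the weak limit. For $\theta\in Q$, the events $\{U_n>\theta\}$ and $\{\varphi_\theta>V\}$ agree almost surely by (15). Hence $\{U_n>\theta\}$ differs from $\{Z_n(\theta)>-z_\gamma\}$ with $P_\theta$-probability at most $\delta_n$.

Fix $\theta$ and $h$, and choose $\theta_n\in Q=Q_n$ with $\sqrt n(\theta_n-\theta)\to h$. By (6) and (11), $P_\theta$ is contiguous to $P_{\theta_n}$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $Z_n(\theta_n)\to N(-h,1)$ under $P_\theta$. Thus $P_\theta(U_n>\theta_n)\to\Phi(z_\gamma-h)$, which proves (3). $\Box$

### A5. Proof of Corollary 1

For $t<t'$ in the sample interval and $\theta>0$, MLR gives
$$\frac{p_\theta(t)}{p_0(t)}\le\frac{P_\theta(t<T<t')}{P_0(t<T<t')}\to0\quad\text{as }\theta\to\infty.$$
The other end is symmetric. So R2 holds for $T$, and we may take $\pi$ and $U$ from A4.

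For each $\theta$, almost surely,
$$\{G_\theta<\gamma\}\subset\{U>\theta\}\subset\{G_\theta\le\gamma\}.$$
By MLR, the outer events are upper half-lines in $T$, up to null sets. By (15), their $P_\theta$-probabilities lie on either side of $\gamma$. The event $\{U^*>\theta\}=\{C_m(\theta;T)<\gamma\}$ is an upper half-line of probability $\gamma$, so it also lies between them.

Using rational $\theta$, we see that $U^*$ satisfies (14). By continuity of $P_\theta$, it also satisfies (15). These were the only properties of $U$ used for conclusions 2 and 3.

Finally, suppose a stake $s(Y,V)$ satisfies (2). By sufficiency, $\bar s=E(s\mid T)$ is free of $\theta$. It has the same gain, and $E_\theta|\bar s|\le E_\theta|s|$, so it satisfies (2) and must vanish. Then $g_s=0$, and (2) gives $s=0$. $\Box$

### A6. Proof of Theorem 3

Put $\nu=N-1\ge2$, $z=\operatorname{artanh}r$ and $\zeta=\operatorname{artanh}\rho$. In these coordinates, Hotelling's (1953) formula for the density is
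$$p_\zeta(z)=k_\nu\Big(\frac{\cosh z}{\cosh\zeta}\Big)^{1/2}\cosh^{1/2-\nu}(z-\zeta)\;{}_2F_1\Big(\tfrac12,\tfrac12;\nu+\tfrac12;\tfrac{1+\rho r}2\Big). \tag{17}$$
The hypergeometric function is positive and continuous on $[0,1]$. Three facts follow.

- $\log p_\zeta(z)$ is uniformly continuous in $z$, uniformly in $\zeta$.
- The density of $X=z-\zeta$ is at most $Ce^{-|x|}$, for all $\zeta$.
- As $\zeta\to\infty$, this density converges to $f(x)\propto e^{x/2}\cosh^{1/2-\nu}x$.

The interval covers $\rho$ exactly when $X$ lies in its central interval $D_\zeta$ of probability $\gamma$. All the $D_\zeta$ lie in some $[-L,L]$. As $\zeta\to\infty$, they converge to the central interval $D$ of $f$.

**Step 1: the limit is skewed to the right.** With $\tau=\tanh x$ and $\tau_0=1/(2\nu-1)$,
$$\frac{d\log f}{dx}=(\nu-\tfrac12)(\tau_0-\tau),\qquad\frac{d\log f}{d\tau}=(\nu-\tfrac12)\frac{\tau_0-\tau}{1-\tau^2}.$$
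Since $\tau_0>0$, $\log f$ falls faster in $\tau$ to the right of $\tau_0$ than to the left. So if $x_1<x_2$ have equal density, then $\tau_2-\tau_0<\tau_0-\tau_1$. Hence $|d\log f/dx|$ is smaller at $x_2$ than at $x_1$. Writing $f\,|dx|=|df|/|d\log f/dx|$ and integrating, we find that the tail to the right of $x_2$ has more mass than the tail to the left of $x_1$.

Let $q$ be the quantile function of $f$. By unimodality, it follows that $f(q(u))>f(q(1-u))$ for $u<1/2$. Thus $q(u)+q(1-u)$ is strictly decreasing on $(0,1/2)$, and $E_f(X\mid X\notin D)>E_f(X\mid X\in D)$. Differentiating at $b=0$, we can fix a small $b\in(0,1)$ such that $W=e^{-bX}$ satisfies $E_f[W(1_D-\gamma)]>0$.

Define
$$\chi(a)=E_f[\min(a,W)(1_D-\gamma)]=\int_0^aE_f[1\{W>w\}(1_D-\gamma)]\,dw.$$
The event $X\in D$ has the form $w_1<W<w_2$. The integrand is positive for $0<w\le w_1$, decreasing on $[w_1,w_2]$, and negative afterwards. Since $\chi(0)=0$ and $\chi(\infty)>0$, we have $\chi>0$ on $(0,\infty]$.

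**Step 2: a relevant bet.** For $K>L$, let $s_K(z)=\min\{1,e^{-b(|z|-K)}\}$ and $g_K(\zeta)=E_\zeta[s_K(z)(1\{X\in D_\zeta\}-\gamma)]$. Write $\zeta=K+t$ with $t\ge-L$. Then $e^{bt}s_K(\zeta+x)\le e^{b|x|}$. Along any sequence with $K\to\infty$ and $t\to t^*\in[-L,\infty]$, dominated convergence gives
$$e^{bt}g_K(K+t)\to\chi(e^{bt^*})>0.$$
So we can fix $K$ with $\inf_{t\ge-L}e^{bt}g_K(K+t)>0$. As $e^{bt}E_{K+t}s_K$ is bounded, $g_K(\zeta)/E_\zeta s_K$ has a positive lower bound on $\zeta\ge K-L$. By symmetry the same holds on $\zeta\le L-K$.

For $|\zeta|\le K-L$, we have $s_K=1$ whenever the interval covers. There $g_K(\zeta)=\gamma(1-E_\zeta s_K)$, which is continuous and positive. Hence, for some $\epsilon>0$,
$$g_K(\zeta)\ge2\epsilon E_\zeta s_K\quad\text{for all }\zeta.$$

**Step 3: a relevant subset.** Divide the $z$-axis into intervals $I$ of length $\delta$. From each, put into $R$ a subinterval of length $\int_Is_K$. By the first fact after (17),
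$$P_\zeta(R\cap I)=\{1+o(1)\}\int_Is_Kp_\zeta\,dz\quad\text{as }\delta\to0,$$
uniformly in $I$ and $\zeta$. The function $s_Kp_\zeta$ varies by a bounded factor over unit distances. So the intervals containing the two ends of $\zeta+D_\zeta$ contribute only $O(\delta)E_\zeta s_K$. The conditional coverage given $R$ therefore converges, uniformly in $\zeta$, to $\gamma+g_K(\zeta)/E_\zeta s_K$. For small $\delta$ it is at least $\gamma+\epsilon$. The image of $R$ under $\tanh$ is the required set. $\Box$

It remains to check the hypotheses of Pawitan, Lee and Lee (2021). The quantiles of $r$ increase strictly in $\rho$, and the interval is bounded. Taraldsen (2023) showed that the confidence density of $\rho$ is proportional to
$$(1-\rho^2)^{(\nu-2)/2}(1-\rho r)^{1/2-\nu}\,{}_2F_1\Big(\tfrac32,-\tfrac12;\nu+\tfrac12;\tfrac{1+\rho r}2\Big).$$
Dividing by the likelihood from (17) gives the implied prior $(1-\rho^2)^{-1}k(\rho r)$, with $k$ positive and continuous on $[-1,1]$. This prior is positive and locally integrable, and its logarithm is uniformly continuous in $r$, uniformly in $\rho$. All four of their regularity conditions therefore hold.
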